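# Combining Linear Regression Procedures Fitted to All the Data: How and at What Price?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk bound of Yuan and Yang (2005) for ARMS compares a combined estimator with candidates fitted to half of the sample, and it multiplies their risks by a constant larger than one. We remove both losses for procedures that are linear in the responses, such as least squares. The errors are assumed sub-Gaussian with conditional variance at least $\sigma^2$. The regression function is assumed to lie within $B$ of a reference function, where $B^2\le\tau\sigma^2$ and $B$ and $\tau$ are known.

First, we propose a combining method based on random masking of the responses. For fixed $\tau$, its squared $L_2$ risk exceeds that of the best of $K$ candidates *fitted to all $n$ observations* by at most a multiple of $\sigma^2\log(K+1)/n$. No condition is placed on the design distribution or on the model dimensions. Second, we show that the list may be screened in any way on a part of the sample, while the candidates still use all of it. Third, we prove that the order in $n$ and $K$ is optimal over the class of linear procedures, and that the multiplier must grow at least quadratically in $\tau$. Our multiplier is cubic in $\tau$.

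KEY WORDS: Adaptive regression by mixing; Data splitting; Linear smoother; Model combining; Model screening; Oracle inequality; Random design.

## 1 Introduction

When several regression models are combined, the data serve two purposes: they fit the models and they determine the weights. The usual way to keep these uses from interfering is to split the sample. The resulting guarantee then refers to fits that are based on fewer observations than the analyst actually has.

ARM (Yang (2001)) and its screened version ARMS (Yuan and Yang (2005)) are methods of this kind. In ARMS, half of the sample yields estimators $\hat f_{j,n/2}$ and $\hat\sigma_j^2$, together with a reduced list $\Gamma_s$ of $K_s$ models. Suppose that the errors are Gaussian and that, almost surely, every model satisfies $\|\hat f_{j,n/2}-f\|_\infty\le\sqrt\tau\sigma$ (their Condition 1) and $\xi_1\le\hat\sigma_j^2/\sigma^2\le\xi_2$ (their Condition 2). Theorem 1 of Yuan and Yang then bounds the squared $L_2$ risk of the combined estimator, for every $j$, by

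$$
\tau\sigma^2P(j\notin\Gamma_s)+\Big(1+\xi_2+\frac{9\tau}2\Big)\Big(\frac{2\sigma^2E\log K_s}{n}+\frac{E\|\hat f_{j,n/2}-f\|^2}{\xi_1}+\frac{C(\xi_1,\xi_2)}{\sigma^2}E(\hat\sigma_j^2-\sigma^2)^2\Big).\tag{1}
$$

Sharper results have been obtained along two lines. The first keeps the random design and treats the candidates as independent of the data used for weighting. Under boundedness conditions, the multiplier of the candidate's risk can then be reduced to one, with the remainder $\log K/n$ that Tsybakov (2003) showed to be optimal. See Juditsky, Rigollet and Tsybakov (2008), Audibert (2009), Lecué and Rigollet (2014), Mourtada, Vaškevičius and Zhivotovskiy (2023), and Høgsgaard, Rebeschini and Wegel (2026). Applying these results to fitted models still requires a split.

The second line avoids splitting by using linearity in the responses. Leung and Barron (2006) treated least squares, and Dalalyan and Salmon (2012) and Bellec (2018) treated affine estimators. Peng (2026) obtained the corresponding rates for convex and linear aggregation. In these works the loss is measured at the observed design points. Passing to the loss at a new point ordinarily needs conditions on the design and on the model dimensions, and it costs a multiplicative factor.

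This leaves the following questions.

1. Under an arbitrary random design, can one match the best *full-sample* least squares fit, with multiplier one and a remainder of order $\log K/n$?
2. Can this be done after screening, with $K_s$ in place of $K$?
3. Does the stronger comparison make the remainder larger than it is with splitting?

We answer the first two questions affirmatively for all procedures that are linear in the responses. We assume sub-Gaussian errors with variance at least $\sigma^2$, and a known bound $B\le\sqrt\tau\sigma$ on the distance of $f$ from a reference function, with $\tau$ known. When half of the sample is used for screening, our method has risk at most

$$
\tau\sigma^2P(j\notin\Gamma_s)+E\|\hat f_{j,n}-f\|^2+C(1+\tau)^3\,\frac{\sigma^2E\log(K_s+1)}{n}.\tag{2}
$$

Here $\hat f_{j,n}$ uses all $n$ observations, and $C$ depends only on the sub-Gaussian constant. We are not aware of an earlier bound of this form under an arbitrary random design, even for two least squares fits. On the third question, we show that a factor of order $\tau^2$ is unavoidable over the class of linear procedures, whereas order $\tau$ suffices in (1).

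Section 2 gives the setting. Section 3 presents the method and its risk bound, and Section 4 gives the lower bound. Section 5 concludes, and the proofs are collected in Section 6.

## 2 Problem setup

We observe iid pairs $(\mathbf X_i,Y_i)$ with

$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n.$$

The distribution $P_{\mathbf X}$ is unknown and arbitrary. We write $\|g\|^2=\int g^2\,dP_{\mathbf X}$. The risk of an estimator $\hat f$ is $E\|\hat f-f\|^2$, where the expectation includes any auxiliary randomization.

Let $Z^{(1)}$ consist of the first $n_1$ observations, and let $Z^{(2)}$ consist of the other $n_2=n-n_1\ge1$. The choice $n_1=0$ is allowed. From a list $\Gamma$ of $K$ procedures, any rule based on $Z^{(1)}$ selects a nonempty sublist $\Gamma_s$ of size $K_s$.

We call procedure $k$ *linear* if its estimator has the form

$$\hat f_k(\mathbf x)=a_{k,0}(\mathbf x)+\sum_{i>n_1}a_{k,i}(\mathbf x)Y_i,\tag{3}$$

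where the coefficients are measurable functions of $\mathbf x$, $Z^{(1)}$ and $\mathbf X_{n_1+1},\dots,\mathbf X_n$. Examples are least squares on all $n$ observations and minimum norm interpolation. So are ridge, kernel and nearest neighbor estimators with fixed tuning parameters. Any estimator computed from $Z^{(1)}$ alone also has the form (3), so all candidates covered by (1) are included.

We use two conditions.

*Condition A:* For a known $\alpha$ and a possibly unknown $\sigma>0$, almost surely

$$E(\epsilon\mid\mathbf X)=0,\qquad E(\epsilon^2\mid\mathbf X)\ge\sigma^2,\qquad E\big(e^{\epsilon^2/(\alpha\sigma^2)}\mid\mathbf X\big)\le2 .$$

*Condition B:* A function $h$ and a number $B>0$ are available, either fixed or computed from $Z^{(1)}$, such that for a known constant $\tau$, almost surely

$$\|f-h\|_\infty\le B\le\sqrt\tau\,\sigma .$$

Condition A allows heteroscedastic errors. It implies $E(\epsilon^2\mid\mathbf X)\le\alpha\sigma^2$, and hence $\alpha\ge1$. For $N(0,\sigma^2)$ errors it holds with $\alpha=8/3$.

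Condition B holds with $h=0$ if one knows an upper bound on $|f|$ and a lower bound on $\sigma$. It also follows from Conditions 1 and 2 of Yuan and Yang, with known constants, imposed on a *single* model. To see this, take $h=\hat f_{1,n/2}$ and $B=\sqrt{\tau/\xi_1}\,\hat\sigma_1$, and replace $\tau$ by $\tau\xi_2/\xi_1$. The candidates themselves need not be bounded. This matters because an untruncated least squares fit with Gaussian errors cannot satisfy Condition 1.

For vectors, $|\cdot|$ is the Euclidean norm. For a matrix $M$, the operator and Frobenius norms are $\|M\|_{op}$ and $\|M\|_F$, and $M_{\cdot l}$ is the $l$th column.

## 3 Combining procedures by masked mixing

### 3.1 The algorithm

Put

$$N=n_2+1,\qquad\kappa=\alpha+\tau,\qquad p=\frac1{16\kappa},$$

and fix an integer $R\ge\max(N,\kappa)$. The estimate at a point $\mathbf x$ is computed as follows.

- *Step 1.* Obtain $\Gamma_s$, $h$ and $B$ from $Z^{(1)}$. Add the candidate $\hat f_0=h$, and let $\Gamma^+=\Gamma_s\cup\{0\}$.

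- *Step 2.* Insert $\mathbf x$ among the design points of $Z^{(2)}$ at a uniformly chosen position $i_*$, giving $\mathbf x_1,\dots,\mathbf x_N$. Let $y_i$ be the response at $\mathbf x_i$ minus $h(\mathbf x_i)$. The entry $y_{i_*}$ is missing. Consider the prediction of procedure $k$ at $\mathbf x_i$ from $Z^{(1)}$ and the other $N-1$ points, minus $h(\mathbf x_i)$. By (3), it equals $(A_ky+c_k)_i$, where $A_k$ has zero diagonal and $(A_k,c_k)$ does not depend on $y$.

- *Step 3.* Let $\mathcal S$ be the set of symmetric matrices $\Sigma$ of order $N+1$ with $\Sigma\succeq\mathrm{diag}(1,\dots,1,0)$ and all diagonal entries at most $\kappa$. Define
$$\mathcal L(A,c;\Sigma)=\mathrm{tr}(D\Sigma D^T),\qquad D=(I-A,\ -c/B).$$
Replace $(A_k,c_k)$ by the nearest pair $(A,c)$, in Euclidean distance, such that $A$ has zero diagonal and
$$\|I-A\|_{op}\le\kappa,\qquad\mathcal L(A,c;\Sigma)\le\mathcal L(A_k,c_k;\Sigma)\ \text{ for all }\Sigma\in\mathcal S.\tag{4}$$
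With the new pair, write $F_k(y)=A_ky+c_k$.

- *Step 4.* Draw a mask $\delta\in\{0,1\}^N$. Set $\delta_{i_*}=0$, and let the other entries independently equal $0$ with probability $p$. Put $y_i'=\delta_iy_i/(1-p)$. The missing response is not needed for this.

- *Step 5.* For $k\in\Gamma^+$, compute
$$\mathrm{CV}_k=|y'-F_k(y')|^2-p\sum_{l=1}^Ny_l'^{\,2}\,|(A_k)_{\cdot l}|^2 .$$
Write $F_w=\sum_kw_kF_k$, and minimize
$$Q(w)=\sum_kw_k\mathrm{CV}_k-\frac12\sum_kw_k|F_k(y')-F_w(y')|^2$$
over probability vectors $w$ on $\Gamma^+$. Let $G=F_w(y')$ at a minimizer.

- *Step 6.* Carry out Steps 4 and 5 for $R$ independent masks. Let $\hat g$ be the average of the $R$ values of $G_{i_*}$.

- *Step 7.* Set $\tilde f(\mathbf x)=h(\mathbf x)+[\hat g]_B$, where $[\cdot]_B$ denotes truncation to $[-B,B]$.

The pairs allowed in Step 3 form a closed convex set, which is nonempty by Lemma 1 in Section 6. That step changes nothing if $\|I-A_k\|_{op}\le\kappa$ already holds. In Step 5, $Q(w)$ is a linear function of $w$ plus $|F_w(y')|^2/2$. The minimization is therefore a convex quadratic program, and $G$ is unique.

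The masks serve two purposes. They make the missing response look like one of many deleted responses, so that its absence has little effect on the weights. Also, by linearity, averaging the prediction $F_k(y')_{i_*}$ over the masks gives back $F_k(y)_{i_*}$, which uses every observed response.

Several ingredients come from earlier work.

- The objective $Q$ is that of $Q$-aggregation (Dai, Rigollet and Zhang (2012)). Its use with an unbiased risk estimate for affine estimators follows Bellec (2018), the work closest to ours.
- Leave-one-out criteria were used for model averaging by Hansen and Racine (2012).
- Treating the test point symmetrically with the sample is the device of Haussler, Littlestone and Warmuth (1994) and Forster and Warmuth (2002). It is also used by Høgsgaard *et al.* (2026).
- The rescaled masks are those of dropout (see Wager, Wang and Liang (2013)). Soloff, Barber and Willett (2024) showed that averaging over random subsamples limits the influence of a single observation.
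- Step 3 is in the spirit of Cohen's (1966) description of admissible linear estimators.

### 3.2 A risk bound for masked mixing

Let $E_1$ denote expectation conditional on $Z^{(1)}$.

**Theorem 1:** *Suppose that Conditions A and B hold and that the candidates have the form (3). There is a constant $C$, depending only on $\alpha$, such that almost surely*

$$E_1\|\tilde f-f\|^2\le\min_{k\in\Gamma^+}E_1\|\hat f_k-f\|^2+C(1+\tau)^3\,\frac{\sigma^2\log(K_s+1)}{n_2+1}.\tag{5}$$

*Consequently, for every $j\in\Gamma$,*

$$E\|\tilde f-f\|^2\le E\big(\|h-f\|^2\,\mathbf 1_{\{j\notin\Gamma_s\}}\big)+E\|\hat f_j-f\|^2+C(1+\tau)^3\,\frac{\sigma^2E\log(K_s+1)}{n_2+1},\tag{6}$$

*and the first term on the right is at most $\tau\sigma^2P(j\notin\Gamma_s)$.*

Taking $n_1=n/2$ gives (2). In comparison with (1), the candidate may use the whole sample and its risk has multiplier one. The variance estimation term is absent, and the errors need not be Gaussian or homoscedastic. The charge for screening out model $j$ is the actual loss of $h$, which can be far below $\tau\sigma^2$.

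There are also costs. The estimator differs from ARMS, it needs $B$, $\tau$ and $\alpha$, and its weights must be recomputed for each $\mathbf x$. The remainder also grows faster in $\tau$, a point taken up in Section 4.

### 3.3 Least squares without any splitting

Taking $n_1=0$, $h=0$ and $\Gamma_s=\Gamma$ gives a random design counterpart of the inequality of Leung and Barron (2006).

**Corollary 1:** *Let the errors be $N(0,\sigma^2)$ and independent of the design, and let $\|f\|_\infty\le B\le\sqrt\tau\sigma$ with $B$ and $\tau$ known. Let $\hat f_1,\dots,\hat f_K$ be the least squares fits of any $K$ linear models to all $n$ observations, with minimum norm coefficients if the fit is not unique. Then, for every design distribution and an absolute constant $C$,*

$$E\|\tilde f-f\|^2\le\min_jE\|\hat f_j-f\|^2+C(1+\tau)^3\,\frac{\sigma^2\log(K+1)}{n}.$$

The models may be non-nested, misspecified and of any dimension.

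One might hope to reach the same conclusion by choosing a better splitting ratio. Consider a candidate whose risk at sample size $n$ is $r_0+\sigma^2m/n$. A bound with multiplier one that holds out $n_2$ observations has a remainder $c\sigma^2\log K/n_2$. It therefore exceeds the full-sample risk by at least

$$\frac{\sigma^2mn_2}{n^2}+\frac{c\sigma^2\log K}{n_2}\ \ge\ \frac{2\sigma^2\sqrt{cm\log K}}{n},$$

whatever $n_2$ is. For fixed $K$ and $\tau$, and $m$ proportional to $n$, this has order $n^{-1/2}$. The remainder in Corollary 1 has order $n^{-1}$.

## 4 How large must the price be?

**Theorem 2:** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $K\ge2$ and $\tau,\sigma>0$, and let the errors be $N(0,\sigma^2)$ and independent of the design. Then there are a finite design space and $K$ procedures of the form (3), with $n_1=0$, such that every estimator $\check f$ satisfies*

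$$\sup_{P_{\mathbf X},\ \|f\|_\infty\le\sqrt\tau\sigma}\Big\{E\|\check f-f\|^2-\min_kE\|\hat f_k-f\|^2\Big\}\ge c\,\min\Big\{\tau\sigma^2,\ \tau(1+\tau)\frac{\sigma^2\log K}{n}\Big\}.$$

The estimator $\tilde f$ always has risk at most $4\tau\sigma^2$. Thus, for fixed $\tau$, Theorems 1 and 2 identify the minimax price of combining $K$ linear procedures as $\sigma^2\min(1,\log K/n)$, up to constants.

Theorem 2 also shows that the linear growth in $\tau$ of the remainder in (1) cannot be kept in Theorem 1. Moreover, some lower bound on the noise is necessary. If $\tau\ge n$, then two linear procedures can already force an excess risk of order $B^2=\tau\sigma^2$. The procedures in the proof are specially constructed, and we do not claim that least squares fits require the factor $\tau^2$.

## 5 Conclusion

- Under Conditions A and B, linear procedures can be combined so as to match the best full-sample risk. For fixed $\tau$, the remainder has order $\sigma^2\log(K+1)/n$ under every design distribution.
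- Screening on a fixed fraction of the data replaces $K$ by $K_s$, at the price of a term for missing the good model. It does not reduce the sample available to the candidates.
- Over the class of linear procedures, the best multiplier of the remainder grows at least as $\tau^2$ and at most as $\tau^3$. We have not closed this gap. Our bounds concern expected loss only, and we have not studied the method numerically.

## 6 Appendix

### 6.1 Proof of Theorem 1

Throughout, $C$ denotes a positive constant that depends only on $\alpha$ and may change from line to line. Put $\Lambda=\kappa^3\sigma^2$ and $K^+=K_s+1\ge2$.

#### 6.1.1 Reduction to $N$ design points

Draw the test point from $P_{\mathbf X}$, together with an unobserved response, and insert this pair at position $i_*$. Given $Z^{(1)}$, the resulting $N$ pairs are iid and independent of $i_*$.

Let $\mathbb E$ denote expectation conditional on $Z^{(1)}$ and $\mathbf x_1,\dots,\mathbf x_N$. Under $\mathbb E$, the pairs $(A_k,c_k)$ are fixed and $y=\mu+\varepsilon$. Here $\mu_i=f(\mathbf x_i)-h(\mathbf x_i)\in[-B,B]$, and the $\varepsilon_i$ are independent and satisfy the bounds of Condition A. In particular, $\mathbb Ey_i^2\le\kappa\sigma^2$.

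Let $\hat g_i$ be the result of Step 6 when $i_*=i$. Then

$$E_1\|\tilde f-f\|^2=\frac1NE_1\sum_{i=1}^N([\hat g_i]_B-\mu_i)^2 .\tag{7}$$

Similarly, for the pairs as they are *before* Step 3,

$$E_1\|\hat f_k-f\|^2=\frac1NE_1|A_ky+c_k-\mu|^2.\tag{8}$$

**Lemma 1:** *A pair with zero diagonal satisfying (4) exists. Step 3 does not increase $\mathbb E|A_ky+c_k-\mu|^2$.*

*Proof.* Fix $\Sigma\in\mathcal S$, and partition it into blocks of sizes $N$ and $1$. Minimizing $\mathcal L(A,c;\Sigma)$ over $c$ leaves $\mathrm{tr}\{(I-A)\Sigma'(I-A)^T\}$, where $\Sigma'=\Sigma_{11}-\Sigma_{12}\Sigma_{21}/\Sigma_{22}$. If $\Sigma_{22}=0$, then $\Sigma_{12}=0$ and we take $\Sigma'=\Sigma_{11}$. In both cases $\Sigma'\succeq I$, and its diagonal entries are at most $\kappa$.

Let $\Omega=(\Sigma')^{-1}$. Minimizing row by row subject to $A_{ii}=0$ gives $I-A=\mathrm{diag}(\Omega)^{-1}\Omega$. Since $\|\Omega\|_{op}\le1$ and $\Omega_{ii}\ge1/\Sigma'_{ii}\ge1/\kappa$, this minimizer belongs to the closed convex set

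$$\mathcal C=\{(A,c):\ A_{ii}=0\text{ for all }i,\ \|I-A\|_{op}\le\kappa\}.$$

It follows that

$$\sup_{\Sigma\in\mathcal S}\ \inf_{(A,c)\in\mathcal C}\{\mathcal L(A,c;\Sigma)-\mathcal L(A_k,c_k;\Sigma)\}\le0.$$

The expression in braces is continuous, convex in $(A,c)$ and linear in $\Sigma$. The set $\mathcal S$ is compact and convex. By the minimax theorem (Sion (1958)), the supremum and infimum may be exchanged. The infimum is then attained, because the identity matrix lies in $\mathcal S$ and makes the objective coercive. This proves existence.

For the second claim, let $\bar y=(y^T,B)^T$. The matrix $\Sigma=\mathbb E\bar y\bar y^T/\sigma^2$ belongs to $\mathcal S$. Whenever $A$ has zero diagonal, independence of the errors gives

$$\sigma^2\mathcal L(A,c;\Sigma)=\mathbb E|y-Ay-c|^2=\mathbb E|Ay+c-\mu|^2+\mathbb E|\varepsilon|^2 .$$

The claim now follows from (4). ∎

From now on, $(A_k,c_k)$ denotes the pair after Step 3. Let $j\in\Gamma^+$ minimize $\mathbb E|F_j(y)-\mu|^2$, and put $a=F_j(y)-\mu$. Since $F_0=0$, we have $\mathbb E|a|^2\le NB^2$. We shall prove that

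$$\mathbb E\sum_i([\hat g_i]_B-\mu_i)^2\le\mathbb E|a|^2+C\Lambda\log K^+.\tag{9}$$

Together with (7), (8), Lemma 1 and $\kappa\le\alpha(1+\tau)$, this gives (5). To obtain (6), bound the minimum in (5) by the specified model when it belongs to $\Gamma_s$, and by $k=0$ otherwise. Then take expectations.

#### 6.1.2 The consequence of minimizing $Q$

In the analysis, *all* entries of $\delta$ are independent, with $P(\delta_i=0)=p$. The masks of Step 4 have this law conditioned on $\delta_{i_*}=0$. Write

$$z=y'-y,\qquad\eta=\varepsilon+z,\qquad\rho_i=(1-\delta_i)/p.$$

Then $\mathbb E(z\mid y)=0$ and

$$\mathbb Ez_l^2=p\,\mathbb Ey_l'^{\,2}=\frac p{1-p}\,\mathbb Ey_l^2\le\frac{\sigma^2}8.\tag{10}$$

Let $w$ be a minimizer in Step 5. Put $u_k=F_k(y')-F_j(y')$ and $U=\sum_kw_ku_k=G-F_j(y')$. Define

$$S_k=2\langle\varepsilon+(I-A_j)z,\ u_k\rangle+p\sum_ly_l'^{\,2}\big(|(A_k)_{\cdot l}|^2-|(A_j)_{\cdot l}|^2\big)-\frac12|u_k|^2 .$$

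Since $F_j(y')-y'=a-\varepsilon-(I-A_j)z$, expanding the square gives

$$\mathrm{CV}_k-\mathrm{CV}_j=2\langle a,u_k\rangle+\frac12|u_k|^2-S_k.$$

Let $w^t$ be the mixture that puts weight $t$ on $w$ and weight $1-t$ on the point mass at $j$. As $u_j=0$ and $S_j=0$,

$$Q(w^t)-\mathrm{CV}_j=t\Big(2\langle a,U\rangle-\sum_kw_kS_k\Big)+\frac{t^2}2|U|^2 .$$

This is minimized over $[0,1]$ at $t=1$, so its derivative there is nonpositive. Hence

$$|a+U|^2\le|a|^2+\sum_kw_kS_k.\tag{11}$$

The effect of the missing response will appear through the variables

$$T_k=4B\sum_iv_i(\rho_i-1)u_{k,i},$$

where $v=v(y)\in[-1,1]^N$ is a measurable function of $y$. The following lemma is proved in Section 6.1.4.

**Lemma 2:** *There is a constant $C_0$, depending only on $\alpha$, such that for every such $v$ and every $k\in\Gamma^+$,*

$$\mathbb E\exp\Big(\frac{S_k+T_k}{C_0\Lambda}\Big)\le1.$$

By Jensen's inequality, Lemma 2 implies $\mathbb E\max_k(S_k+T_k)\le C_0\Lambda\log K^+$. Combining this with (11), we obtain

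$$\mathbb E|a+U|^2+4B\,\mathbb E\sum_iv_i(\rho_i-1)U_i\le\mathbb E|a|^2+C_0\Lambda\log K^+.\tag{12}$$

#### 6.1.3 Proof of (9)

Let

$$g=\mathbb E(G\mid y),\qquad\bar g_i=\mathbb E(G_i\mid y,\delta_i=0)=\mathbb E(\rho_iG_i\mid y).$$

Linearity gives $\mathbb E(F_j(y')\mid y)=F_j(y)$. Moreover, $F_j(y')_i$ does not involve $\delta_i$. Therefore

$$g-\mu=\mathbb E(a+U\mid y),\qquad\bar g_i-g_i=\mathbb E\big((\rho_i-1)U_i\mid y\big).$$

Apply (12) with $v_i=\mathrm{sign}(\bar g_i-g_i)$, and use Jensen's inequality on the first term. This yields

$$\mathbb E|g-\mu|^2+4B\,\mathbb E\sum_i|\bar g_i-g_i|\le\mathbb E|a|^2+C_0\Lambda\log K^+.\tag{13}$$

Let $H(t)=t^2$ for $|t|\le2B$, and $H(t)=4B|t|-4B^2$ otherwise. This function is $4B$-Lipschitz, and it satisfies

$$([t]_B-\mu_i)^2\le H(t-\mu_i),\qquad H(t)\le t^2,\qquad H(t+t')\le H(t)+H'(t)t'+t'^{\,2}.$$

Given $y$, the average $\hat g_i$ has mean $\bar g_i$. Its variance is

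$$\frac1R\mathrm{Var}(G_i\mid y,\delta_i=0)\le\frac1{pR}\,\mathbb E\big((G_i-F_j(y)_i)^2\mid y\big).$$

These facts give

$$\mathbb E\sum_i([\hat g_i]_B-\mu_i)^2\le\mathbb E|g-\mu|^2+4B\,\mathbb E\sum_i|\bar g_i-g_i|+\frac{\mathbb E|G-F_j(y)|^2}{pR}.\tag{14}$$

It remains to bound the last term, in which $G-F_j(y)=U+A_jz$. By (12) with $v=0$,

$$\mathbb E|U|^2\le2\,\mathbb E|a+U|^2+2\,\mathbb E|a|^2\le4\,\mathbb E|a|^2+2C_0\Lambda\log K^+.$$

By (10), $\mathbb E|A_jz|^2\le\sigma^2\|A_j\|_F^2/8\le\mathbb E|a|^2/8$. The last term of (14) is thus at most

$$\frac{16\kappa}R\big(9NB^2+4C_0\Lambda\log K^+\big)\le C\Lambda\log K^+,$$

because $R\ge\max(N,\kappa)$, $B^2\le\kappa\sigma^2$ and $K^+\ge2$. With (13) and (14), this proves (9).

#### 6.1.4 Proof of Lemma 2

The argument adapts the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin (2013)). As in Bellec (2019), we keep track of variances separately from sub-Gaussian constants.

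*Decoupling.* Let $(\gamma_l,\beta_l)$, $l\le N$, be independent pairs of centered variables, with $Ee^{t\gamma_l}\le e^{\nu t^2/2}$ for all real $t$. For a vector $m$, a matrix $M$ with zero diagonal and a real $\lambda$, we claim that

$$E\exp\{\lambda\langle\gamma,m+M\beta\rangle\}\le E\exp\{16\nu\lambda^2(|m|^2+|M\beta|^2)\}.\tag{15}$$

Indeed, $\langle\gamma,m+M\beta\rangle$ is the average, over all subsets $J$ of the indices, of

$$\sum_{i\in J}\gamma_i\Big(2m_i+4\sum_{l\notin J}M_{il}\beta_l\Big).$$

Let $\beta'$ be an independent copy of $\beta$. For fixed $J$, the displayed sum has the same law as the conditional expectation of $\langle\gamma,2m+4M\beta'\rangle$ given $(\gamma_i)_{i\in J}$ and $(\beta_l')_{l\notin J}$. Two applications of Jensen's inequality bound the left side of (15) by $E\exp\{\lambda\langle\gamma,2m+4M\beta'\rangle\}$. Integrating over $\gamma$ proves (15).

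*Moments of one coordinate.* Put $\omega_l=|\varepsilon_l|+|z_l|+\sqrt p\,|y_l'|$ and $s^2=36\kappa\sigma^2$, so that $\kappa^2s^2=36\Lambda$. Since $p\le1/16$,

$$\omega_l\le|\varepsilon_l|+(1-\delta_l)|y_l|+4\sqrt p\,|y_l|\le3|\varepsilon_l|+2B .$$

The first bound gives $\mathbb E(\omega_l^2\mid y)\le3\varepsilon_l^2+51py_l^2\le10\varepsilon_l^2+7\sigma^2$. The second gives $\omega_l^2/s^2\le1+\varepsilon_l^2/(2\alpha\sigma^2)$. By Condition A,

$$\mathbb Ee^{\omega_l^2/s^2}\le2e,\qquad\mathbb E\big(\omega_l^2e^{\omega_l^2/s^2}\big)\le C\sigma^2.\tag{16}$$

Below, $\beta$ stands for any one of $\varepsilon$, $z$ and $\eta$. Its coordinates are independent and centered, and $|\beta_l|\le\omega_l$. By (16) and the equivalence of the usual definitions of a sub-Gaussian variable (Vershynin (2018, Proposition 2.5.2)), we have $\mathbb Ee^{t\beta_l}\le e^{Cs^2t^2}$ for all $t$.

*Notation.* Fix $k$, and put

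$$\Delta=A_k-A_j,\qquad m=F_k(\mu)-F_j(\mu),\qquad b_l=|\Delta_{\cdot l}|,\qquad d=|m|^2+\sigma^2\|\Delta\|_F^2 .$$

Then $u_k=m+\Delta\eta$. The matrix $\Delta$ has zero diagonal, and $b_l\le\|\Delta\|_{op}\le2\kappa$. Call a random variable $V$ *controlled* if

$$\mathbb Ee^{\lambda(V-\mathbb EV)}\le e^{C\lambda^2\Lambda d}\qquad\text{for }|\lambda|\le1/(C\Lambda).$$

By Hölder's inequality, a linear combination of boundedly many controlled variables, with bounded coefficients, is controlled. We show in four steps that $S_k+T_k$ is controlled.

*(a) Diagonal sums.* Let $\zeta_l$ be a function of $(y_l,\delta_l)$ with $|\zeta_l|\le\omega_l^2$. For $|t|\le1/(2s^2)$, (16) gives

$$\log\mathbb Ee^{t(\zeta_l-\mathbb E\zeta_l)}\le\mathbb E(e^{t\zeta_l}-1-t\zeta_l)\le\frac{t^2}2\,\mathbb E\big(\omega_l^4e^{\omega_l^2/(2s^2)}\big)\le Ct^2s^2\sigma^2 .$$

By independence, $\sum_l\theta_l\zeta_l$ is therefore controlled whenever the constants $\theta_l$ satisfy $|\theta_l|\le2\kappa b_l$. In particular, $W=\sum_lb_l^2\omega_l^2$ is controlled. Since $\mathbb EW\le Cd$,

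$$\mathbb Ee^{tW}\le e^{Ctd}\qquad\text{for }0\le t\le1/(C\Lambda).\tag{17}$$

*(b) Squared norms.* For a fixed matrix $P$ with $\|P\|_{op}\le2\kappa$, let $M_P$ be $P^T\Delta$ with its diagonal set to zero. The deleted entries satisfy $|(P^T\Delta)_{ll}|\le2\kappa b_l$. Hence

$$|M_P\beta|^2\le8\kappa^2(|\Delta\beta|^2+W).\tag{18}$$

Let $\phi(t)=\mathbb Ee^{t|\Delta\beta|^2}$, which is finite for $0\le t\le1/(4\kappa^2s^2)$ by (16). We have $|\Delta\beta|^2\le W+\langle\beta,M_\Delta\beta\rangle$. The Cauchy–Schwarz inequality, (15) and (18) give

$$\phi(t)^2\le\mathbb Ee^{2tW}\cdot\mathbb E\exp\{Ct^2\Lambda(|\Delta\beta|^2+W)\}.$$

If $Ct\Lambda\le1/2$, the last factor is at most $\{\phi(t)\,\mathbb Ee^{tW}\}^{1/2}$. Dividing by $\phi(t)^{1/2}$ and using (17), we get

$$\mathbb Ee^{t|\Delta\beta|^2}\le e^{Ctd}\qquad\text{for }0\le t\le1/(C\Lambda).\tag{19}$$

*(c) The variable $S_k$.* For $P$ as above and $r\in\{1,2\}$,

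$$\langle P\beta,\ rm+\Delta\eta\rangle=\langle\beta,\ rP^Tm+M_P\eta\rangle+\sum_l(P^T\Delta)_{ll}\,\beta_l\eta_l .\tag{20}$$

The last sum is controlled by (a). The first term on the right is centered. By (15) and (18), its moment generating function at $\lambda$ is at most

$$\mathbb E\exp\{C\lambda^2\Lambda(|m|^2+|\Delta\eta|^2+W)\}.$$

It is therefore controlled, by (17), (19) and the Cauchy–Schwarz inequality.

The variables $\langle\varepsilon,u_k\rangle$, $\langle(I-A_j)z,u_k\rangle$ and $|u_k|^2-|m|^2=\langle\Delta\eta,2m+\Delta\eta\rangle$ all have the form (20). The remaining term of $S_k$ is covered by (a), with $\zeta_l=py_l'^{\,2}$. To check its coefficients, note that the zero diagonals and (4) bound every column norm of $A_k$ and $A_j$ by $\kappa$. Thus $\big||(A_k)_{\cdot l}|^2-|(A_j)_{\cdot l}|^2\big|\le2\kappa b_l$. So $S_k$ is controlled.

*(d) The variable $T_k$.* Condition on $y$, which fixes $v$, and put $\gamma_i=4Bv_i(\rho_i-1)$. Then

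$$T_k=\langle\gamma,\ (m+\Delta\varepsilon)+\Delta z\rangle .$$

Given $y$, the pairs $(\gamma_i,z_i)$ are independent and centered. Since $\Delta$ has zero diagonal, $\mathbb ET_k=0$. Each $\gamma_i$ lies in an interval of length $4B/p$, so Hoeffding's lemma allows $\nu=4B^2/p^2\le1024\Lambda$ in (15). Applying (15) conditionally and then integrating over $y$ gives

$$\mathbb Ee^{\lambda T_k}\le\mathbb E\exp\{C\lambda^2\Lambda(|m|^2+|\Delta\varepsilon|^2+|\Delta z|^2)\}.$$

By (19) and the Cauchy–Schwarz inequality, $T_k$ is controlled, with constants that do not depend on $v$.

*The mean.* Since $\Delta_{ll}=0$ and $\mathbb Ez_l\varepsilon_l=0$,

$$\mathbb E\langle\varepsilon,u_k\rangle=0,\qquad\mathbb E\langle(I-A_j)z,u_k\rangle=-\sum_l\mathbb Ez_l^2\,\langle(A_j)_{\cdot l},\Delta_{\cdot l}\rangle .$$

Also $|(A_k)_{\cdot l}|^2-|(A_j)_{\cdot l}|^2=2\langle(A_j)_{\cdot l},\Delta_{\cdot l}\rangle+b_l^2$. By (10), the inner products cancel in $\mathbb ES_k$. Finally, $\mathbb E|u_k|^2\ge d$ because $\mathbb E\eta_l^2\ge\sigma^2$. Hence

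$$\mathbb E(S_k+T_k)=\sum_lb_l^2\,\mathbb Ez_l^2-\frac12\mathbb E|u_k|^2\le\frac d8-\frac d2=-\frac{3d}8 .$$

Since $S_k+T_k$ is controlled, for $0\le\lambda\le1/(C\Lambda)$ we have

$$\mathbb Ee^{\lambda(S_k+T_k)}\le\exp\{C\lambda^2\Lambda d-3\lambda d/8\}.$$

The choice $\lambda=3/(8C\Lambda)$ makes the right side equal to one. This proves Lemma 2, and with it Theorem 1. ∎

### 6.2 Proof of Theorem 2

We use an additive form of secret sharing (compare Shamir (1979)). The design points will jointly disclose a few sums of regression values, each up to one unknown bit, and nothing else.

Put $N=n+1$, $B=\sqrt\tau\sigma$, and

$$b=\min\{N,\lfloor\tau/16\rfloor+1\},\qquad L=\min\{\lfloor\log_2K\rfloor,\lfloor N/b\rfloor\}.$$

Then $(b-1)\sigma^2\le B^2/16$. Either $b=N$ or $b\ge(1+\tau)/17$. Therefore, for an absolute constant $c'>0$,

$$1\ge\frac{Lb}N\ge c'\min\Big\{1,\frac{(1+\tau)\log K}n\Big\}.\tag{21}$$

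Let $M$ be a large integer. For each $N$-element subset $V$ of $\{1,\dots,M\}$, fix disjoint blocks $V_1,\dots,V_L\subset V$ of size $b$.

*The prior.* Draw independent fair bits $\theta_1,\dots,\theta_M$ and $J_1,\dots,J_L$. Put

$$t_{V,\ell}=J_\ell+\sum_{u\in V_\ell}\theta_u\ \in\{0,\dots,b+1\}.$$

Given these bits, and independently for each $(V,\ell)$, draw shares $(r_{V,\ell,u})_{u\in V}$ uniformly among the vectors of residues modulo $b+2$ with sum $t_{V,\ell}$. Let $r_u$ be the list of all shares with last index $u$. The design distribution is uniform on the $M$ points $(u,r_u)$, and the regression function is $f(u,r)=B\theta_u$. We call $u$ the label of a design point.

Let $\mathcal E$ be the event that the $n$ training points and the test point have distinct labels. On $\mathcal E$, let $V$ be the set of these labels and let $u$ be the label of the test point. The numbers $t_{V,\ell}$ can then be recovered from the $N$ design points.

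*The procedures.* For $k\in\{0,1\}^L$, procedure $k$ predicts

$$B(t_{V,\ell}-k_\ell)-\sum_{u'\in V_\ell\setminus\{u\}}Y(u')$$

if $\mathcal E$ occurs and $u\in V_\ell$. Here $Y(u')$ is the response at the training point with label $u'$. In all other cases it predicts $B/2$. These procedures have the form (3), and we repeat some of them if necessary to obtain $K$.

Procedure $J=(J_1,\dots,J_L)$ has mean squared error $(b-1)\sigma^2\le B^2/16$ when $\mathcal E$ occurs and $u$ lies in a block. Otherwise its squared error is $B^2/4$.

*An arbitrary estimator.* The labels are independent of the bits and shares. Condition on the labels, and suppose that $\mathcal E$ occurs. For each $V'\ne V$ and each $\ell$, at least one share of $(V',\ell)$ is unobserved. The observed shares with $V'\ne V$ are thus jointly uniform, and independent of the bits and of the shares of $V$. The shares of $V$ depend on the bits only through $t_{V,1},\dots,t_{V,L}$.

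Now reveal to the estimator every $\theta_{u'}$ with $u'\ne u$. The responses then carry no further information. There are two cases.

- If $u$ lies in no block, then $\theta_u$ remains a fair bit. The mean squared error is at least $B^2/4$.
- If $u\in V_\ell$, the only information about $\theta_u$ is the value of $J_\ell+\theta_u$. With probability $1/2$ this value is $1$, and $\theta_u$ then remains a fair bit. The mean squared error is at least $B^2/8$.

Given $\mathcal E$, the test label lies in a block with probability $Lb/N$. The prior average of $E\|\check f-f\|^2-E\|\hat f_J-f\|^2$ is therefore at least

$$P(\mathcal E)\,\frac{Lb}N\cdot\frac{B^2}{16}-P(\mathcal E^c)\,\frac{B^2}4 .$$

Since $P(\mathcal E^c)\le N^2/M$, this is at least $LbB^2/(32N)$ when $M$ is large enough. The theorem follows from (21). ∎
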